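# Minimal Identifying Sets in Causal Diagrams: The Limits of the Moral Graph Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Which variables must be measured to identify a causal effect? For covariate adjustment, the minimal answers are minimal separators of a moral graph and can be listed with polynomial delay. We determine how far this approach extends towards general identification, for a single exposure and a single outcome, by counting the rounds of the standard identification procedure. One round covers both back-door and front-door adjustment. We show that one moral graph still describes all solutions at this level. Hence a diagram with $n$ variables has at most $2\cdot 1.619^n$ minimal ones, and polynomial delay is retained. With two or more rounds the approach fails, even if every variable can be measured: (1) there can be $(2-\varepsilon)^n$ minimal solutions for any $\varepsilon>0$, which rules out a moral graph criterion unconditionally; (2) unless P = NP, they cannot be listed in output-polynomial time; and (3) a smallest solution is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$.

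## 1 Introduction and Motivation

An observational study begins with a decision about what to record. Suppose we want to know the effect of a drug ($x$) on the risk of stroke ($y$). A patient's place of residence ($w$) determines the clinic ($z$), and clinics differ in their prescribing habits. Income ($u_1$) affects both residence and drug use, while family background ($u_2$) affects both residence and stroke risk. Figure 1 shows the resulting causal diagram [14].

$$w\to z\to x\to y,\qquad w\leftarrow u_1\to x,\qquad w\leftarrow u_2\to y$$

*Figure 1: The edges of the "napkin" diagram [15]. Its minimal adjustments are $\{u_2\}$, $\{u_1,w\}$ and $\{u_1,z\}$. The set $\{w,z\}$ also identifies the effect, but contains no adjustment.*

Every adjustment requires income or family background, which may be expensive to measure. Yet residence and clinic are enough, because

$$P(y\mid do(x))=\frac{\sum_w P(x,y\mid z,w)P(w)}{\sum_w P(x\mid z,w)P(w)}.$$

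A list of the minimal adjustments omits this option. The omission can be costly: if $u_1$ and $u_2$ each stand for a hundred separate confounders, then every adjustment has at least a hundred variables, while two still suffice.

The investigator would therefore prefer a list of the *minimal identifying sets*, the minimal sets of covariates from which the effect can be obtained by any formula. We ask whether the methods that work for adjustments can produce this list.

## 2 Contributions

Textor and Liśkiewicz [20] proved that minimal adjustments are minimal vertex separators of a moral graph. This let them replace a search through all $2^n$ covariate sets by an algorithm with delay $O(n^3)$. They proposed finding similar algorithms for other methods, such as front-door adjustment.

That programme has been successful. It has been extended to ancestral graphs [24] and to front-door sets [11, 26]. Most recently, van der Zander, Mohammadi and Liśkiewicz [25] showed that the minimal sets for the front-door formula are again separators of a moral graph, and listed them with polynomial delay. We show where the programme ends.

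The complete identification procedure [9, 18, 21] repeats two pruning steps, and we call one repetition a *round* (Section 3). Back-door and front-door sets need one round, and $\{w,z\}$ in Figure 1 needs two. Section 4 treats criteria and Section 5 treats algorithms. We address three problems, always for one exposure and one outcome. All lower bounds hold without latent variables, for every bound $d\ge2$ on the number of rounds, and also without a bound.

*(1) Describing the minimal sets by a graph.* For one round, splitting the exposure into two vertices before moralizing gives an exact separator criterion (Theorem 4.1). For two rounds, we construct diagrams with $(2-\varepsilon)^n$ minimal sets (Theorem 4.3). Exhaustive search thus has the optimal exponential base in the worst case. Moreover, at least $1.23^n$ graphs are needed to obtain all these sets as minimal separators.

*(2) Enumerating the minimal sets.* For one round, delay $O(n^3)$ is achievable. For two rounds, no algorithm runs in time polynomial in input and output size unless P = NP (Theorem 5.3). The difficulty is therefore not just the length of the list.

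*(3) Finding a smallest set.* For one round this is a minimum cut problem. For two rounds it is NP-hard, hard to approximate, and W[1]-hard in the total number of measured covariates (Theorem 5.7).

The closest hardness results that we know concern choosing experiments [1] or deleting edges [2] to make an effect identifiable. In those problems the set of observed variables is fixed, so a reduction may use any number of them for free. Here every variable used counts towards the solution, and an omitted variable passes its confounding on to its children. Tikka and Karvanen [22] give rules for pruning unnecessary variables from an identification problem. Väänänen et al. [23] ask which mechanisms should be refined by new measurements to make an effect identifiable. We know of no earlier lower bound that separates minimal identifying sets from minimal separators, in number or in listing complexity.

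## 3 Preliminaries

**Graphs and variables.** A causal diagram is a directed acyclic graph (DAG) $G=(V,E)$ with $n$ vertices, among them an exposure $x$ and an outcome $y$. The other vertices are *covariates*. A set $L$ of covariates is *latent* and cannot be measured. A *source* is a vertex without parents, and $An(v)$ is the set of ancestors of $v$, including $v$.

We assume $V=An(y)$. Other vertices play no part in identification, and if $x\notin An(y)$ then $P(y\mid do(x))=P(y)$.

**Moral graphs and separators.** The *family* of a vertex consists of the vertex and its parents. The *moral graph* of a DAG is the undirected graph in which two vertices are adjacent if they lie in a common family [12]. An *$s$-$t$-separator* is a set of vertices other than $s,t$ that meets every path from $s$ to $t$. "Minimal" always refers to inclusion.

**Definition 3.1** (Identifying Set). A set $M\subseteq V\setminus(L\cup\{x,y\})$ is *identifying* if the distribution of $M\cup\{x,y\}$ determines $P(y\mid do(x))$ among all causal models for $G$ in which that distribution is positive. As usual, the state spaces of unmeasured variables are unrestricted.

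A superset of an identifying set is identifying. Given $M$, we call the vertices of $O=M\cup\{x,y\}$ *measured*.

**Definition 3.2** (Latent Projection, see [16]). The *block* $B(v)$ of $v\in O$ is the set of vertices that have a directed path to $v$ on which $v$ is the only measured vertex. The graph $G_M$ has vertex set $O$. For distinct $u,v\in O$, it has an edge $u\to v$ if $u$ is a parent of a vertex in $B(v)$, and an edge $u\leftrightarrow v$ if $B(u)\cap B(v)\neq\emptyset$.

If $u\leftrightarrow v$, we call $u$ and $v$ *spouses*. A measured vertex whose parents are all measured has no spouse. The *districts* of $U\subseteq O$ are the connected components formed by the bidirected edges within $U$. We write $D$ for the set of measured vertices that have a directed path to $y$ avoiding $x$.

**Definition 3.3** (Hedge [18]). A *hedge* is a pair $(F,F')$ with $\emptyset\ne F'\subseteq F\cap D$ and $x\in F\subseteq O$ such that each of $F$ and $F'$ has only one district, and every vertex of $F$ has a directed path to $F'$ in $G_M$ that stays within $F$.

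The usual definition also names a root set, which may be taken to be $F'$. When $F'=\{y\}$, we simply call $F$ a hedge.

**Theorem 3.4** (Hedge Criterion [9, 18]; see [16] and [17, Proposition 1]). *$M$ is identifying if and only if $G_M$ has no hedge.*

**Definition 3.5** (Rounds). For a district $S$ of $D$, put $A_0=O$. For $i\ge1$, let $T_i$ be the district of $A_{i-1}$ that contains $S$. Let $A_i$ be the set of vertices that have a directed path to $S$ in $G_M$ within $T_i$. We call $M$ *$d$-identifying* if $x\notin A_d$ for every district $S$ of $D$.

These are the sets computed by the standard identification procedure. For $M=\{w,z\}$ in Figure 1, we get $D=\{y\}$, $T_1=\{w,x,y\}$, $A_1=\{x,y\}$ and $T_2=A_2=\{y\}$. We recall why the procedure is correct.

**Lemma 3.6.** *$M$ is identifying if and only if it is $d$-identifying for some $d$.*

*Proof.* The chain $A_0\supseteq T_1\supseteq A_1\supseteq\cdots$ becomes constant. If $x$ never leaves it, then its final set forms a hedge with $S$. Conversely, let $(F,F')$ be a hedge and let $S$ be the district of $D$ that contains $F'$. By induction, $F\cup S$ is contained in every $T_i$ and $A_i$. $\square$

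We use "$\infty$-identifying" as a synonym for "identifying". For $1\le d\le\infty$, let $\mathcal M_d(G)$ be the family of minimal $d$-identifying sets.

## 4 Criteria for Minimal Identifying Sets

We first extend the moral graph criterion to all of one-round identification. We then show that no such criterion exists for two rounds.

### 4.1 A Moral Graph Criterion for One Round

Split $x$ into a vertex $x^-$ that keeps the incoming edges and a vertex $x^+$ that keeps the outgoing edges. Let $G^*$ be the moral graph of the resulting DAG.

**Theorem 4.1** (Split Moral Graph Criterion). *For $M\subseteq V\setminus(L\cup\{x,y\})$, the following statements are equivalent:*

1. *$M$ is 1-identifying.*
2. *In $G_M$, no bidirected path connects $x$ to one of its children.*
3. *$M$ separates $x^-$ from $x^+$ in $G^*$.*

Statement 2 is the identification condition of Tian and Pearl [21].

*Proof.* If $x\in A_1$ for some $S$, then $x$ has a child in $T_1$, which is its own district in $G_M$. Conversely, let $c$ be a child of $x$ in that district. By acyclicity $c\in D$, and $x\in A_1$ for the district $S$ of $D$ that contains $c$. So statements 1 and 2 are equivalent.

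For $v\in O$, let $C(v)$ consist of $B(v)\setminus M$, with $x$ read as $x^-$, together with $x^+$ if $x\to v$ in $G_M$. These sets have three properties.

- Any two vertices of $C(v)$ are connected in $G^*-M$. Indeed, each has a directed path within $C(v)$ to the family of $v$, and this family is a clique.
- Every edge of $G^*-M$ lies within some $C(v)$. The edge lies in the family of some vertex $u$, and $u$ lies in some block $B(v)$ because $V=An(y)$. Each parent of $u$ is in $M$, is $x^+$, or is unmeasured and hence in $B(v)$.
- For $u\neq v$, the sets $C(u)$ and $C(v)$ share a vertex other than $x^+$ if and only if $u\leftrightarrow v$.

The vertex $x^-$ lies only in $C(x)$, and $x^+$ lies in $C(v)$ exactly when $v$ is a child of $x$ in $G_M$. Hence a path from $x^-$ to $x^+$ in $G^*-M$ exists if and only if a bidirected path joins $x$ to one of its children. $\square$

Both of Pearl's criteria [14] imply statement 2. For a back-door set $M$, the only child of $x$ in $G_M$ is $y$, and a bidirected path to $y$ would yield an open back-door path. For a front-door set $M$, all children of $x$ in $G_M$ lie in $M$, and no vertex of $M$ is a spouse of $x$ or $y$. For example, in the diagram with edges $x\leftarrow u\to y$ and $x\to m\to y$, the minimal separators of $G^*$ are the back-door set $\{u\}$ and the front-door set $\{m\}$.

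A separator criterion limits the number of solutions. Let $\varphi=(1+\sqrt5)/2<1.619$. The next bound is due, up to a polynomial factor, to Fomin and Villanger [7]. Our proof is a probabilistic form of the branching argument of Gaspers and Mackenzie [8].

**Lemma 4.2.** *In any undirected graph, a set $R$ of at most $n$ vertices contains at most $2\varphi^n$ minimal $s$-$t$-separators. In particular, $|\mathcal M_1(G)|\le2\varphi^n$.*

*Proof.* Let $Z\subseteq R$ be a minimal separator. Let $A$ and $A'$ be the components of $s$ and $t$ after deleting $Z$. Both have neighbourhood exactly $Z$. By symmetry, it suffices to show that at most $\varphi^n$ such separators satisfy $|A\cap R|\le|A'\cap R|$. For these, $2|A\cap R|+|Z|\le n$.

We may assume $s,t\notin R$. Delete each vertex of $R$ independently with probability $\varphi^{-1}$, so that it survives with probability $\varphi^{-2}$. The component of $s$ equals $A$ with probability $\varphi^{-2|A\cap R|-|Z|}\ge\varphi^{-n}$. These events are disjoint for different $Z$. $\square$

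### 4.2 No Moral Graph Criterion for Two Rounds

**Theorem 4.3** (Number of Minimal Identifying Sets). *For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, there is a diagram $G$ with $n$ vertices and $L=\emptyset$ such that $|\mathcal M_d(G)|\ge(2-\varepsilon)^n$ for all $2\le d\le\infty$.*

Different districts of $D$ are pruned to different subgraphs in the first round. One diagram can therefore impose many separation conditions on the same variables. Each condition costs a few auxiliary vertices, so we can afford far fewer than $n$ conditions. Nevertheless, almost every element of a random set must be indispensable for one of them.

We achieve this with conditions of the form "meet each of $2^{\ell-1}$ disjoint paths with $\ell$ vertices". This is the dual of the tribes function of Ben-Or and Linial [3]. The first lemma arranges these conditions so that they do not interfere with each other.

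Fix integers $\kappa,\ell\ge2$ and put $Q=2^{\ell-1}$. A *bundle* is a set of $Q$ directed paths with $\ell$ vertices each.

**Lemma 4.4.** *There is an integer $N_1$ such that, for every positive multiple $N$ of $N_1$, there are a DAG $P$ on $N$ vertices and $\kappa N/\ell$ bundles in $P$ with these properties:*

1. *There is at most one directed path between any two vertices.*
2. *$P$ is a disjoint union of copies of one graph. The paths of a bundle lie in distinct copies, and two distinct bundles use at most one common copy.*
3. *Every vertex lies in exactly $\kappa Q$ bundles, and no two of these share another vertex.*

*Proof.* Put $R=\kappa Q$. We start from the butterfly graph with vertices $(i,v)$, where $1\le i\le\ell$ and $v\in\mathbb Z_R^{\ell-1}$. Its edges are $(i,v)\to(i+1,v+c\,e_i)$ for $i<\ell$ and $c\in\mathbb Z_R$, where $e_i$ is the $i$-th unit vector. Only step $i$ can change coordinate $i$, so property 1 holds.

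A *line* is a path from level 1 to level $\ell$ that uses the same $c$ in every step. Every vertex lies on exactly $R$ lines, and any two vertices of a line determine that line. Let $\Lambda$ be the set of lines.

Take one copy of the butterfly for each index in $\mathbb Z_Q^\Lambda$. For each $\lambda\in\Lambda$ and each set of $Q$ indices that differ only in coordinate $\lambda$, form a bundle from the $Q$ corresponding copies of $\lambda$. Two distinct such index sets share at most one index, which gives property 2.

A vertex lies in one bundle for each line through it. Two of these bundles share only the copy containing that vertex, and there they use different lines. This gives property 3.

Let $N_1$ be the number of vertices so far, and repeat the whole construction $N/N_1$ times. Double counting shows that there are $NR/(\ell Q)=\kappa N/\ell$ bundles. $\square$

**The diagram.** We call the vertices of $P$ *inputs*. Add $x$ and $y$. For each bundle $\sigma$, add five vertices $a_\sigma,b_\sigma,g_\sigma,h_\sigma,m_\sigma$ and the following:

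- edges from $a_\sigma$ to $g_\sigma$ and to the first vertex of each path of $\sigma$;
- edges from the last vertex of each path of $\sigma$ to $h_\sigma$;
- the edges $b_\sigma\to x\to m_\sigma\to y$, $\ g_\sigma\to m_\sigma$ and $h_\sigma\to m_\sigma$;
- three further sources, whose sets of children are $\{x,g_\sigma\}$, $\{h_\sigma,b_\sigma\}$ and $\{b_\sigma,m_\sigma\}$.

This is a DAG with $N(1+8\kappa/\ell)+2$ vertices, all of which are ancestors of $y$. We may pad it with sources whose only child is $y$.

A set $I$ of inputs *covers* a bundle if it meets each path of that bundle. Define

$$M_I=I\ \cup\ \{b_\sigma,g_\sigma,h_\sigma,m_\sigma:\sigma\text{ a bundle}\}\ \cup\ \{a_\sigma: I\text{ does not cover }\sigma\}.$$

**Lemma 4.5.** *Every set $M_I$ is 2-identifying.*

*Proof.* The vertex $y$ has no spouse. The only spouse of $m_\sigma$ is $b_\sigma$, which is not in $D$. So $\{y\}$ and the sets $\{m_\sigma\}$ are districts of $D$. For $S=\{y\}$ we have $T_1=\{y\}$. Districts other than $\{y\}$ and the $\{m_\sigma\}$ contain no descendant of $x$, so $x\notin A_1$ for them.

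It remains to treat $S=\{m_\sigma\}$. Put $J=An(m_\sigma)$. Since $A_1\subseteq J$, it suffices to show that no bidirected path within $J$ joins $m_\sigma$ to $x$. Note that $g_\tau,h_\tau\notin J$ for $\tau\ne\sigma$.

Suppose that $I$ does not cover $\sigma$. Then $a_\sigma$ is measured, so $x$ is the only spouse of $g_\sigma$. Also, $g_\sigma$ is the only spouse of $x$ in $J$. So there is no such path.

Now suppose that $I$ covers $\sigma$. The spouses of $b_\sigma$ are $m_\sigma$ and $h_\sigma$. It is therefore enough to show that $b_\sigma$ is the only spouse of $h_\sigma$ in $J$. Properties 1 and 2 give three facts.

- Each input in $J$ has exactly one child in $J$. It lies in a copy used by $\sigma$, that copy contains only one parent of $h_\sigma$, and the directed path to this parent is unique.
- For $\tau\neq\sigma$, the vertex $a_\tau$ has at most one child in $J$, because $\sigma$ and $\tau$ share at most one copy.
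- We have $a_\sigma\notin B(h_\sigma)$. Every directed path from $a_\sigma$ to $h_\sigma$ follows one of the paths of $\sigma$, and thus meets $I$.

Let $u$ be an unmeasured vertex of $B(h_\sigma)$ other than the source shared with $b_\sigma$. By the third fact, $u$ is an input or some $a_\tau$ with $\tau\ne\sigma$. By the first two facts, a directed path that starts at $u$ and stays in $J$ has only one possible continuation at each step until it reaches $h_\sigma$. It meets no measured vertex before $h_\sigma$. Every directed path that ends in $J$ stays in $J$, so $u$ belongs to the block of no other measured vertex of $J$. $\square$

Call $u\in I$ *pinned* if $I$ covers a bundle that has a path meeting $I$ only in $u$.

**Lemma 4.6.** *Every identifying subset of $M_I$ contains all pinned elements of $I$.*

*Proof.* Let $\sigma$ be a bundle that pins $u$. For the set $M_I\setminus\{u\}$, both $a_\sigma$ and an entire path of $\sigma$ are unmeasured. The projection therefore contains

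$$x\leftrightarrow g_\sigma\leftrightarrow h_\sigma\leftrightarrow b_\sigma\leftrightarrow m_\sigma.$$

The vertices $x,g_\sigma,h_\sigma$ are parents of $m_\sigma$, and $b_\sigma$ is a parent of $x$. So these five vertices form a hedge with $F'=\{m_\sigma\}$. Hence no subset of $M_I\setminus\{u\}$ is identifying. $\square$

*Proof (of Theorem 4.3).* Choose $I$ uniformly at random, fix an input $u$, and condition on $u\in I$. A bundle through $u$ pins $u$ if $I$ avoids the other $\ell-1$ vertices on the path through $u$ and meets the other $Q-1$ paths. This has probability

$$\frac1Q\Bigl(1-\frac1{2Q}\Bigr)^{Q-1}\ge\frac1{2Q}.$$

By property 3, these events are independent for the $\kappa Q$ bundles through $u$. So $u$ is unpinned with conditional probability at most $\delta=e^{-\kappa/2}<1/2$. The expected number of unpinned elements of $I$ is thus at most $\delta N/2$. By Markov's inequality, at least $2^{N-1}$ sets $I$ have at most $\delta N$ unpinned elements.

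For each such $I$, Lemma 4.5 lets us choose a member of $\mathcal M_d(G)$ contained in $M_I$. By Lemma 4.6, $I$ is obtained from the inputs in this member by adding at most $\delta N$ further inputs. So each member is chosen for at most $2^{\eta(\delta)N}$ sets $I$, where $\eta$ is the binary entropy function. Therefore

$$|\mathcal M_d(G)|\ge2^{(1-\eta(\delta))N-1}.$$

Given $n$, take the largest admissible $N$ with $N(1+8\kappa/\ell)+2\le n$, and pad the diagram to $n$ vertices. For fixed $\kappa$ and $\ell$ we have $N=n/(1+8\kappa/\ell)-O(1)$. Choosing first $\kappa$ and then $\ell$ large makes both $\eta(\delta)$ and $8\kappa/\ell$ arbitrarily small. $\square$

A graph may contain many vertices besides the covariates, and one might hope to use several graphs, one for each kind of formula. Neither possibility helps.

**Corollary 4.7.** *For all sufficiently large $n$, there is a diagram $G$ with $n$ vertices and $L=\emptyset$ such that the following holds for every $2\le d\le\infty$. Consider any collection of undirected graphs, each with two terminals, in which every covariate of $G$ is a single vertex and any number of further vertices are allowed. If every member of $\mathcal M_d(G)$ is a minimal separator of the terminals in one of these graphs, then the collection has at least $1.23^n$ members.*

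*Proof.* By Lemma 4.2, each graph accounts for at most $2\varphi^n$ sets. Since $2/\varphi>1.236$, Theorem 4.3 with a sufficiently small $\varepsilon$ gives the claim. $\square$

## 5 Algorithmic Consequences

Theorem 4.3 leaves room for algorithms that use no separators and are fast whenever the answer is short. We now exclude these as well, under standard complexity assumptions.

### 5.1 Enumerating Minimal Identifying Sets

**Problem 5.1** (LIST-MINIMAL-$d$-IDENTIFYING-SETS).

**Input** A diagram $G$ with exposure $x$, outcome $y$ and latent covariates $L$.

**Output** The family $\mathcal M_d(G)$.

**Theorem 5.2** (One round). *For $d=1$, Problem 5.1 can be solved with delay $O(n^3)$. A smallest 1-identifying set can be found in polynomial time, if one exists.*

*Proof.* We proceed as in [20], but on $G^*$. For each connected component of the subgraph induced by $L\cup\{y\}$, turn its neighbourhood into a clique and delete the component. This takes time $O(n^3)$, including the construction of $G^*$. By Theorem 4.1, the $x^-$-$x^+$-separators of the resulting graph are exactly the 1-identifying sets.

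If the terminals are adjacent, there is no solution. If they are disconnected, the only minimal solution is $\emptyset$. Otherwise we apply Takata's algorithm [19], which lists the minimal separators of two vertices in a graph with $m$ edges with delay $O(nm)$. A smallest solution is a minimum vertex cut. $\square$

An algorithm is *output-polynomial* if its total running time is polynomial in $n$ and the number $s$ of solutions. Every polynomial delay algorithm has this property.

**Theorem 5.3** (Two or more rounds). *Let $2\le d\le\infty$. Unless P = NP, Problem 5.1 has no output-polynomial algorithm, even for $L=\emptyset$. Under the Exponential Time Hypothesis, there is a $\gamma>0$ such that it cannot be solved in time $2^{\gamma n}(n+s)^{O(1)}$, again even for $L=\emptyset$.*

We follow the scheme of Lawler et al. [13]: the instance has a short list of known solutions, and has a further solution exactly if a formula is satisfiable. Violated clauses correspond to small cuts, an idea also used by Brosse et al. [4]. The additional difficulty here is that any auxiliary vertex may be measured or left out, and these choices must not create exponentially many solutions.

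Let $\Phi$ be a CNF formula with variables $p_1,\dots,p_\nu$ and clauses $C_1,\dots,C_r$. Each clause has one to three literals, which are either all positive or all negative. Any 3-CNF formula can be brought into this form with linear growth. To do so, replace each literal $\bar p$ by a new variable $p'$, and add the clauses $p\vee p'$ and $\bar p\vee\bar p'$.

**The diagram.** Its vertices are $x,y,e,f$, the $2\nu$ literals, the sources $t_0,\dots,t_{r+1}$, and the members of

$$W=\{w_0,\dots,w_r\},\qquad H=\{b,\ c_0,\dots,c_r,\ h_1,\dots,h_\nu\}.$$

We call the members of $H$ *hubs* and write $w_{r+1}$ for $x$. The edges are:

- $e\to f\to x\to y$;
- from every hub to $x$, and from every vertex of $H\cup W$ to both $e$ and $f$;
- $w_j\to c_j$ for $0\le j\le r$;
- from $t_0$ to $y,b,e,w_0$, and from $t_j$ to $w_{j-1},w_j$ for $1\le j\le r+1$;
- from $p_i$ to $c_0,h_i$, and from $\bar p_i$ to $b,h_i$;
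- from each literal of $C_j$ to $c_j$ for $1\le j\le r$.

The order (sources, $W$, $H$, $e,f,x,y$) is topological, and every vertex is an ancestor of $y$.

Let $I$ be a set of literals. Two hubs are *joined* if they are connected by a sequence of hubs in which consecutive hubs have a common literal parent outside $I$. We call $I$ *cutting* if some $c_j$ with $0\le j\le r$ is not joined to $b$. Consider the following sets:

- (a) $\{t_0\}$;
- (b) $H\cup\{f,t_l\}\cup\{w_j:l\le j\le r\}$, for $1\le l\le r+1$;
- (c) $H\cup W\cup\{e,t_l\}$, for $1\le l\le r+1$;
- (d) $H\cup W\cup\{e,f\}\cup I$, for cutting $I$.

**Lemma 5.4.** *The sets (a)–(d) are 2-identifying, and every identifying set contains one of them.*

*Proof.* The only child of $x$ is $y$. In case (a), $y$ has no spouse. In cases (b) and (c), the district of $x$ is $\{w_l,\dots,w_{r+1}\}$. So these sets are even 1-identifying.

In case (d) we have $D=\{y\}$. Let $c_j$ be a hub that is not joined to $b$. Its district consists of hubs only, so $c_j\notin T_1$. All parents of $f$ are measured, so $f\notin T_1$. The only child of $e$ is $f$, and the children of $w_j$ are $c_j,e,f$. Hence $e,w_j\notin A_1$. The set $\{w_{j+1},\dots,w_{r+1}\}$ has no spouse outside itself other than $w_j$, so $x\notin T_2$.

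Now let $M$ contain none of the sets (a)–(d). We exhibit a hedge. Since $t_0\notin M$, we have $x\leftrightarrow y$ if neither $e$ nor $f$ is measured, and then $\{x,y\}$ is a hedge. So assume that $K=M\cap\{e,f\}$ is nonempty. In $G_M$, the vertices of $K$ form a directed path into $x$, and the first of them is a spouse of $y$. There are four cases.

1. *Some hub is unmeasured.* Then every vertex of $K$ is a spouse of $x$, and $K\cup\{x,y\}$ is a hedge.

2. *$H\subseteq M$ and $W\not\subseteq M$.* Let $w_{l-1}$ be the unmeasured vertex of $W$ with the largest index. If $f\notin M$, then $w_{l-1}$ lies in the blocks of both $e$ and $x$, so $\{e,x,y\}$ is a hedge. If $f\in M$, then $t_l,\dots,t_{r+1}\notin M$ by (b). This gives $f\leftrightarrow w_l\leftrightarrow\cdots\leftrightarrow w_{r+1}$. If also $e\in M$, then $e\leftrightarrow f$ through $w_{l-1}$. Hence $K\cup\{w_l,\dots,w_{r+1},y\}$ is a hedge.

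3. *$H\cup W\subseteq M$ and $|K|=1$.* By (b) or (c), no $t_l$ is measured. Thus $y\leftrightarrow w_0\leftrightarrow\cdots\leftrightarrow w_{r+1}$, and $K\cup W\cup\{x,y\}$ is a hedge.

4. *$H\cup W\cup\{e,f\}\subseteq M$.* Again no $t_l$ is measured, so we have the same bidirected path, and also $b\leftrightarrow y$. By (d), the set of measured literals is not cutting, so every $c_j$ is joined to $b$. Every hub is a parent of $x$, and $w_j\to c_j$. Hence $W\cup\{x,y\}$ together with the hubs joined to $b$ is a hedge. $\square$

**Lemma 5.5.** *Every clause, viewed as a set of literals, is cutting. A cutting set that contains no clause exists if and only if $\Phi$ is satisfiable.*

*Proof.* If $C_j\subseteq I$, then $c_j$ is joined to no other hub.

Suppose that $I$ contains no clause. Then the hub of each positive clause is joined to $c_0$, and the hub of each negative clause is joined to $b$. So $I$ is cutting exactly if $c_0$ is not joined to $b$.

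If $p_i,\bar p_i\notin I$ for some $i$, then $c_0$ is joined to $b$ through $h_i$. Otherwise, consider the set consisting of $c_0$, the hubs of the positive clauses, and the $h_i$ with $p_i\notin I$. All its literal parents outside $I$ are positive, and all children of those literals belong to the set. So $c_0$ is not joined to $b$.

Thus a set that contains no clause is cutting if and only if it contains a literal of every variable. The false literals of a satisfying assignment form such a set. Conversely, given such a set $I$, we can make all literals outside $I$ true, and this satisfies every clause. $\square$

*Proof (of Theorem 5.3).* Let $\mathcal B$ consist of the sets (a), (b), (c), and those sets (d) in which $I$ is a clause. Then $|\mathcal B|\le3r+3$.

If $\Phi$ is unsatisfiable, the two lemmata show that every $d$-identifying set contains a member of $\mathcal B$, which is itself $d$-identifying. Hence $\mathcal M_d(G)\subseteq\mathcal B$. If $\Phi$ is satisfiable, some set (d) contains no member of $\mathcal B$, so $\mathcal M_d(G)\not\subseteq\mathcal B$.

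Run a listing algorithm for the time that its bound allows for $s=3r+3$. The formula is unsatisfiable exactly if the algorithm halts within that time and outputs only members of $\mathcal B$. This proves the first claim.

The diagram has $O(\nu+r)$ vertices. Under the Exponential Time Hypothesis, 3-SAT requires time exponential in the number of variables plus clauses [10]. This proves the second claim. $\square$

### 5.2 Finding a Smallest Identifying Set

An investigator who cannot obtain the full list might settle for one small set.

**Problem 5.6** (SMALLEST-$d$-IDENTIFYING-SET).

**Input** A diagram $G$ with exposure $x$, outcome $y$ and latent covariates $L$.

**Output** A $d$-identifying set of minimum size, if one exists.

**Theorem 5.7** (Hardness of measuring few variables). *Let $2\le d\le\infty$ and $L=\emptyset$. Deciding whether there is a $d$-identifying set of size at most $k$ is NP-complete, and W[1]-hard with parameter $k$. Unless P = NP, Problem 5.6 has no polynomial-time approximation within a factor of $2^{\log^{1-\varepsilon}n}$, for any fixed $\varepsilon\in(0,1)$.*

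*Proof.* We reduce from the following problem. We are given a set $U$ and $g\ge1$ *groups*. Group $j$ is a nonempty list of nonempty *options* $U_{j,1},\dots,U_{j,m_j}\subseteq U$. A *choice* selects one option from each group, and its *cost* is the size of the union of the selected options.

Minimizing the cost is the minimum monotone satisfying assignment problem for AND-OR-AND formulas. Dinur and Safra [5] proved that this problem is NP-hard to approximate within $2^{\log^{1-\varepsilon}N}$ on instances of size $N$, for every fixed $\varepsilon\in(0,1)$.

Let $\lambda\ge1$ be an integer and put $\Delta=1+2g+\lambda|U|$. The diagram consists of:

- the edges $f\to x\to y$;
- for each group $j$, a path $z_{j,0}\to z_{j,1}\to\cdots\to z_{j,m_j}\to f$;
- for each $u\in U$, $\lambda$ sources, called the *copies* of $u$, whose children are $y$ and all $z_{j,i}$ with $u\in U_{j,i}$;
- $\Delta$ sources of type $\alpha$, whose children are $y$, $f$ and all $z_{j,0}$;
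- $\Delta$ sources of type $\beta$, whose children are $x$ and all $z_{j,0}$.

*A choice of cost $c$ gives a 2-identifying set of size $1+2g+\lambda c$.* Let $i_j\ge1$ be the index selected in group $j$. Measure $f$, the vertices $z_{j,i_j-1}$ and $z_{j,i_j}$ for every $j$, and all copies of the elements of the selected options.

Measured sources have no spouses, so only the district $S=\{y\}$ needs checking. All parents of $z_{j,i_j}$ are measured, so $z_{j,i_j}\notin T_1$. This vertex is the only child of $z_{j,i_j-1}$, so $z_{j,i_j-1}\notin A_1$. The vertices $z_{j,i_j-1}$ are the only spouses of $x$. Hence $x\notin T_2$.

*An identifying set $M$ gives, in polynomial time, a choice of cost $c$ with $1+2g+\lambda c\le|M|$.* If $|M|\ge\Delta$, any choice will do. Otherwise, some source of each of the types $\alpha$ and $\beta$ is unmeasured. Then $f\in M$, since otherwise $\{x,y\}$ would be a hedge. Moreover, $f\leftrightarrow y$.

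Fix a group $j$, and let $v_1,\dots,v_q=f$ be the measured vertices on its path, in order. The vertex $v_1$ is a spouse of both $x$ and $y$. If every $v_i$ were a spouse of $y$, then $\{v_1,\dots,v_q,x,y\}$ would be a hedge. So some $v_i$ with $1<i<q$ is not a spouse of $y$. This vertex is $z_{j,i_j}$ for some $i_j\ge1$, and all copies of the elements of $U_{j,i_j}$ must be measured. Also, $M$ contains at least two vertices of this path besides $f$. Selecting the options $U_{j,i_j}$ gives the claimed inequality.

So for every $d\ge2$, the minimum size of a $d$-identifying set is $1+2g+\lambda c^*$, where $c^*\ge1$ is the minimum cost.

For the approximation bound, take $\lambda=2g+1$. An approximation within a factor $\rho$ then yields a choice of cost $c$ with $1+c\le\rho(1+c^*)\le2\rho c^*$. The diagram has polynomial size. This growth and the factor 2 are absorbed by applying the result of [5] with $\varepsilon/2$.

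For the decision problem, take $\lambda=1$ and reduce from Multicoloured Clique, which is NP-hard and W[1]-hard in the number $\kappa\ge2$ of colours [6]. Let $U$ be the vertex set. For each pair of colours, form a group whose options are the edges between these colours; we may assume that there is at least one. Every choice has cost at least $\kappa$, and cost $\kappa$ is attained exactly if there is a clique with one vertex of each colour. So we can take $k=1+\kappa(\kappa-1)+\kappa=\kappa^2+1$. Membership in NP follows from Definition 3.5 and Lemma 3.6. $\square$

## 6 Conclusion

For a single exposure and outcome, the moral graph approach of Textor and Liśkiewicz extends from covariate adjustment to every set that identifies the effect in one round. One split moral graph then yields back-door and front-door solutions together, with polynomial delay. The approach does not extend to two rounds, the level of the napkin diagram. There the number of minimal sets can be $2^{n-o(n)}$, and unless P = NP, neither output-polynomial listing nor a good approximation of the smallest set is possible.

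Our hard diagrams contain vertices of large degree. It remains open whether minimal identifying sets can be listed efficiently in diagrams of bounded degree.
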